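# A short proof of consistency of the maximum likelihood estimator in misspecified hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a parametric family of hidden Markov models with general state space is fitted by maximum likelihood to a stationary ergodic sequence whose law need not belong to the family. Douc and Moulines showed that, under a local Doeblin condition, the estimator converges almost surely to the set of maximizers of the limiting log-likelihood. We give a short, self-contained proof under slightly weaker assumptions. It rests on a weighted oscillation which no observation increases, and which two consecutive favourable blocks of observations contract by a prescribed factor.

## 1. Introduction

A statistical model is seldom an exact description of the data, so one wants to know what the maximum likelihood estimator (MLE) estimates when the model is wrong. For independent observations the answer is classical: the MLE approaches the parameters that are closest to the truth in relative entropy [12, 17].

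In a hidden Markov model (HMM), the observations are conditionally independent given an unobserved Markov chain. Each term of the log-likelihood then depends on the whole past, and the question is harder. Mevel and Finesso [15] treated misspecified models with finitely many hidden states. Douc and Moulines [4] treated general state spaces, under conditions which allow linear Gaussian and nonlinear state space models.

This paper gives a simpler proof of the main theorem of [4]. We also prove the accompanying proposition, which constructs the limiting log-likelihood. The argument consists of one deterministic inequality, obtained from Jensen's inequality, followed by Birkhoff's ergodic theorem. No result on filter stability is quoted.

Section 2 describes the setting and compares the proof with earlier ones. Section 3 contains the assumptions and the two results, and Section 4 contains the proofs.

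### Notation

For a finite kernel $L$, a measure $\mu$ and a function $f$ on $(\mathsf X,\mathcal X)$, we write $\mu f=\int f\,d\mu$, $Lf(x)=\int L(x,du)f(u)$ and $\mu L=\int\mu(dx)L(x,\cdot)$. Composition of kernels is written as a product. The constant function one is $\mathbf 1$, and $y_j^k=(y_j,\dots,y_k)$.

## 2. Problem statement

Let $(\Theta,d)$ be a compact metric space. Each $\theta\in\Theta$ specifies a Markov kernel $Q^\theta$ on the state space $(\mathsf X,\mathcal X)$ and an observation density $g^\theta(x,\cdot)$ on a standard Borel space $\mathsf Y$. Define the kernels

$$
\mathbf L^\theta\langle y\rangle(x,du)=g^\theta(x,y)\,Q^\theta(x,du),\qquad
\mathbf L^\theta\langle y_j^k\rangle=\mathbf L^\theta\langle y_j\rangle\cdots\mathbf L^\theta\langle y_k\rangle .
$$

For an initial distribution $\chi$, the likelihood and the predictive likelihood are

$$
p_\chi^\theta(y_j^k)=\chi\mathbf L^\theta\langle y_j^k\rangle\mathbf 1,\qquad
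p_\chi^\theta(y_k\mid y_j^{k-1})=p_\chi^\theta(y_j^k)/p_\chi^\theta(y_j^{k-1}).
$$

The empty sequence has likelihood one, and $p_x^\theta$ stands for $p_{\delta_x}^\theta$. As usual, the model is taken to be jointly measurable in all its arguments, and so are the extrema that appear under expectations in the assumptions.

The observations $(Y_k)_{k\in\mathbb Z}$ form an arbitrary stationary ergodic sequence in $\mathsf Y$. The MLE $\hat\theta_{\chi,n}$ is any maximizer over $\Theta$ of

$$
\ell_{\chi,n}(\theta)=\frac1n\ln p_\chi^\theta(Y_0^{n-1})=\frac1n\sum_{k=0}^{n-1}\ln p_\chi^\theta(Y_k\mid Y_0^{k-1}).\tag{1}
$$

The standard route to consistency goes back to Baum and Petrie [1]. One shows that the summands in (1) forget the remote past, so that (1) is close to an ergodic average. One then concludes by the compactness argument of Wald [16]. Douc, Moulines and Rydén [7] followed this route for uniformly mixing kernels. Other methods are due to Leroux [14], who used subadditivity for finite $\mathsf X$, and to Douc, Moulines, Olsson and van Handel [6], whose model is well specified.

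Without uniform mixing, forgetting is the main difficulty. Douc and Moulines obtain it by the method of Kleptsyna and Veretennikov [13], as developed in [3]. They expand a difference of likelihood products over the paths of two copies of the chain, and sort the paths by their numbers of consecutive visits to a local Doeblin set. They next derive logarithmic forgetting bounds for blocks of observations, prove consistency of a block MLE, and transfer the results to single observations. The later papers [5, 8] rely on the same technique for forgetting.

We keep the plan of [1, 16] and two ideas from [3, 4]. The first is that the part common to the two copies cancels by symmetry. The second is that the likelihood is bounded below by the paths that stay in a fixed set. There are two simplifications.

- The path expansion and the counting of visits are replaced by one contraction inequality, Lemma 3. The contracted quantity never increases, so favourable blocks can be used wherever they occur. No block process, block MLE or transfer step is needed.
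- Forgetting is proved only for the predictive likelihoods, without logarithms. This gives a single upper bound, (12) below, from which integrability, upper semicontinuity and the uniform control of (1) all follow.

Contraction of the oscillation of a ratio $Lf/Lh$ under global two-sided bounds is due to Hopf [11]. Tuning a weighted distance to obtain contraction in one step is in the spirit of the proofs of Harris' theorem in [9, 10]. We do not know of an earlier use of the particular quantity (5).

## 3. Assumptions and main results

The following notion is taken from [4].

**Definition 1.** A set $\mathsf C\in\mathcal X$ is an *$r$-local Doeblin set* if there are functions $\epsilon_{\mathsf C}^\pm:\mathsf Y^r\to(0,\infty)$ with the following property. For each $\theta\in\Theta$ and $z\in\mathsf Y^r$, there are a probability measure $\lambda$ carried by $\mathsf C$ and a positive function $\varphi$, both depending on $(\theta,z)$, such that

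$$
\epsilon_{\mathsf C}^-(z)\varphi(x)\lambda(A)\le\mathbf L^\theta\langle z\rangle(x,A\cap\mathsf C)\le\epsilon_{\mathsf C}^+(z)\varphi(x)\lambda(A),\qquad x\in\mathsf C,\ A\in\mathcal X.\tag{2}
$$

**(A1)** There are an integer $r\ge1$ and a measurable set $\mathsf K\subset\mathsf Y^r$ with the following properties.

(i) $\mathbb P(Y_0^{r-1}\in\mathsf K,\ Y_r^{2r-1}\in\mathsf K)>0$.

(ii) For each $\eta>0$, some $r$-local Doeblin set $\mathsf C$ satisfies $\inf_{z\in\mathsf K}\epsilon_{\mathsf C}^-(z)/\epsilon_{\mathsf C}^+(z)>0$ and

$$
\sup_{x\notin\mathsf C}p_x^\theta(z)\le\eta\sup_{x\in\mathsf X}p_x^\theta(z)<\infty,\qquad\theta\in\Theta,\ z\in\mathsf K.\tag{3}
$$

(iii) Some nonempty $\mathsf D\in\mathcal X$ satisfies $\mathbb E\big[\ln^-\inf_\theta\inf_{x\in\mathsf D}\mathbf L^\theta\langle Y_0^{r-1}\rangle(x,\mathsf D)\big]<\infty$.

**(A2)** Each $g^\theta$ is positive, and $\mathbb E\big[\ln^+\sup_\theta\sup_xg^\theta(x,Y_0)\big]<\infty$.

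**(A3)** There is an $n_0$ such that, for each $x\in\mathsf X$ and $n\ge n_0$, the map $\theta\mapsto p_x^\theta(Y_0^n)$ is almost surely continuous.

Let $\mathcal M$ be the set of probability measures $\chi$ on $\mathsf X$ such that

$$
\mathbb E\Big[\ln^-\inf_\theta\chi\mathbf L^\theta\langle Y_0^{r-1}\rangle\mathbf 1_{\mathsf D}\Big]<\infty.\tag{4}
$$

It contains $\delta_x$ for every $x\in\mathsf D$.

**Remark 1.** These are the hypotheses of [4], with two relaxations. In place of (A1)(i), that paper assumes $\mathbb P(Y_0^{r-1}\in\mathsf K)>2/3$. By stationarity, any value above $1/2$ implies (A1)(i). Also, its class $\mathcal M(\mathsf D,r)$ of initial distributions requires (4) for every block length $1,\dots,r$, and so is contained in $\mathcal M$. The two results below therefore contain Proposition 1 and Theorem 2 of [4].

**Remark 2.** Under (A2) and (A3), dominated convergence shows that $\theta\mapsto p_\chi^\theta(Y_0^n)$ is almost surely continuous for every $\chi$ and $n\ge n_0$. In particular, the MLE exists for large $n$.

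The null set in (A3) may depend on $x$. Indeed, consider the set of $(x,y_0^n)$ at which continuity, or equivalently uniform continuity, fails. It is obtained by countable operations from projections along $\Theta^2$ of measurable sets. Projections along a Polish space are universally measurable [2, Proposition 8.4.4]. Fubini's theorem therefore shows that, almost surely, continuity holds for $\chi$-almost every $x$, which is enough.

**Proposition 1.** *Assume (A1) and (A2). For each $\theta\in\Theta$ there is a measurable function $\pi_Y^\theta:\mathsf Y^{\mathbb Z_-}\to\mathbb R$ such that, for every $\chi\in\mathcal M$:*

*(i) $p_\chi^\theta(Y_0\mid Y_{-m}^{-1})\to\pi_Y^\theta(Y_{-\infty}^0)$ almost surely as $m\to\infty$, and $\mathbb E|\ln\pi_Y^\theta(Y_{-\infty}^0)|<\infty$;*

*(ii) $\ell_{\chi,n}(\theta)\to\ell(\theta):=\mathbb E\ln\pi_Y^\theta(Y_{-\infty}^0)$ almost surely as $n\to\infty$.*

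**Theorem 2.** *Assume (A1)–(A3). Then $\ell$ is upper semicontinuous. With $\Theta^\star=\arg\max_\Theta\ell$, for every $\chi\in\mathcal M$,*

$$
\lim_{n\to\infty}d(\hat\theta_{\chi,n},\Theta^\star)=0\quad\text{almost surely.}
$$

## 4. Proofs of Proposition 1 and Theorem 2

Assumptions (A1) and (A2) are in force throughout. We first normalize the model.

Put $b(y)=1\vee\sup_{\theta,x}g^\theta(x,y)$. By (A2), $\ln b(Y_0)$ is integrable, and we may delete the null set $\{b=\infty\}$ from $\mathsf Y$. Replacing $g^\theta$ by $g^\theta/b$ divides $\mathbf L^\theta\langle y_j^k\rangle$ by $b(y_j)\cdots b(y_k)$, which depends on neither $\theta$ nor $x$. This preserves each assumption (divide $\epsilon^\pm_{\mathsf C}$ by the same factor), the class $\mathcal M$ and the MLE. It divides $p_\chi^\theta(Y_0\mid Y_{-m}^{-1})$ by $b(Y_0)$, and it subtracts from (1) an average which converges to $\mathbb E\ln b(Y_0)$.

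We never use that $g^\theta(x,\cdot)$ integrates to one, so we may assume that

$$
0<g^\theta\le1 .
$$

All likelihoods and predictive likelihoods then lie in $(0,1]$.

### 4.1. A contraction inequality

Call a pair $(f,h)$ of measurable functions on $\mathsf X$ *admissible* if $0<f\le h\le1$. Every kernel $\mathbf L^\theta\langle y_j^k\rangle$ maps admissible pairs to admissible pairs. Given an exponent $q\ge1$ and finite nonzero measures $\mu,\nu$, set

$$
J_{f,h}(\mu,\nu)=\mu h\;\nu h\;\Big|\frac{\mu f}{\mu h}-\frac{\nu f}{\nu h}\Big|^q,
\qquad
[f,h]=\sup_{x,x'}J_{f,h}(x,x'),\tag{5}
$$

where a point stands for its Dirac mass. Clearly $[f,h]\le1$, and

$$
J_{Lf,Lh}(x,x')=J_{f,h}(\delta_xL,\delta_{x'}L).\tag{6}
$$

The weight $\mu h\,\nu h$ will give a small factor outside a local Doeblin set. A large exponent $q$ will turn the weak contraction inside the set into an equally small factor.

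**Lemma 3.**

*(i) For every $q\ge1$ and every admissible pair, $J_{f,h}(\mu,\nu)\le\mu(\mathsf X)\,\nu(\mathsf X)\,[f,h]$. In particular, $[Lf,Lh]\le[f,h]$ for every $L=\mathbf L^\theta\langle y_j^k\rangle$.*

*(ii) For every $\eta>0$ there is a $q\ge1$ such that*

$$
[LL'f,LL'h]\le\eta\,[f,h]
$$

*for all admissible pairs, whenever $L=\mathbf L^\theta\langle z\rangle$ and $L'=\mathbf L^\theta\langle z'\rangle$ with $\theta\in\Theta$ and $z,z'\in\mathsf K$.*

*Proof.* Suppose that a measurable function $w:\mathsf X^2\to[0,1]$ satisfies

$$
|\mu f\,\nu h-\mu h\,\nu f|\le\iint w(u,v)\,|f(u)h(v)-h(u)f(v)|\,\mu(du)\nu(dv).\tag{7}
$$

Dividing by $\mu h\,\nu h$ gives

$$
\Big|\frac{\mu f}{\mu h}-\frac{\nu f}{\nu h}\Big|
\le\iint w(u,v)\Big|\frac{f(u)}{h(u)}-\frac{f(v)}{h(v)}\Big|\,\frac{h(u)\mu(du)}{\mu h}\,\frac{h(v)\nu(dv)}{\nu h}.
$$

The integral is against a probability measure. Raise both sides to the power $q$, apply Jensen's inequality and multiply by $\mu h\,\nu h$. This gives

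$$
J_{f,h}(\mu,\nu)\le\iint w(u,v)^q\,J_{f,h}(u,v)\,\mu(du)\nu(dv).\tag{8}
$$

*Proof of (i).* Inequality (7) always holds with $w=1$. The two claims follow from (8) and (6).

*Proof of (ii).* Take the set $\mathsf C$ which (A1)(ii) associates with $\eta$. Choose $\epsilon\in(0,1)$ with $\epsilon\le\epsilon_{\mathsf C}^-/\epsilon_{\mathsf C}^+$ on $\mathsf K$, and then $q\ge1$ with

$$
(1-\epsilon^2)^q\le\eta .
$$

By (3), both $L\mathbf 1$ and $L'\mathbf 1$ are at most $\eta$ outside $\mathsf C$. Put $f'=L'f$ and $h'=L'h$. By (i) and (6),

$$
J_{f',h'}\le[f,h]\ \text{ on }\mathsf X^2,\qquad J_{f',h'}\le\eta\,[f,h]\ \text{ outside }\mathsf C^2.\tag{9}
$$

Fix $x,x'$, and let $\mu=\delta_xL$ and $\nu=\delta_{x'}L$. Both have mass at most one. By (6), we must show that $J_{f',h'}(\mu,\nu)\le\eta[f,h]$. If $(x,x')\notin\mathsf C^2$, then $\mu(\mathsf X)\nu(\mathsf X)\le\eta$, and this follows from (i).

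If $(x,x')\in\mathsf C^2$, let $\sigma=\epsilon_{\mathsf C}^-(z)^2\varphi(x)\varphi(x')\,\lambda\otimes\lambda$. The two inequalities in (2) give

$$
0\le\mu\otimes\nu-\sigma\le w\cdot(\mu\otimes\nu),\qquad w=1-\epsilon^2\mathbf 1_{\mathsf C^2}.
$$

The antisymmetric function $f'(u)h'(v)-h'(u)f'(v)$ has integral zero against the symmetric measure $\sigma$. Its integral against $\mu\otimes\nu$ is thus its integral against $\mu\otimes\nu-\sigma$. Hence (7) holds for $(f',h')$ with this $w$. By (9) and the choice of $q$, we have $w^qJ_{f',h'}\le\eta[f,h]$ everywhere. Now (8) finishes the proof. ∎

### 4.2. Forgetting of the initial distribution

We say that a statement holds *for long windows* if, almost surely, it holds for all integers $j\le0\le k$ such that $k-j$ exceeds some finite random number. Call the interval $\{i,\dots,i+2r-1\}$ *good* if both $Y_i^{i+r-1}$ and $Y_{i+r}^{i+2r-1}$ lie in $\mathsf K$.

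**Lemma 4.** *Let $\chi\in\mathcal M$. There are constants $c,\gamma\in(0,\infty)$ such that, for long windows:*

*(i) $\inf_\theta p_\chi^\theta(Y_j^{k-1})\ge e^{-c(k-j)}$;*

*(ii) $\{j,\dots,k-1\}$ contains at least $\gamma(k-j)$ disjoint good intervals.*

*Proof.* Let $(W_i)$ be the shifts of an integrable function $W_0$ of the observations. Birkhoff's theorem, applied forwards and backwards from time $0$, shows that almost surely

$$
\frac1{k-j}\sum_{i=j}^{k-1}W_i\to\mathbb EW_0\qquad\text{as }k-j\to\infty,\quad j\le0\le k.\tag{10}
$$

For (i), take

$$
W_i=-\ln\inf_\theta\chi\mathbf L^\theta\langle Y_i^{i+r-1}\rangle\mathbf 1_{\mathsf D}-\ln\inf_\theta\inf_{x\in\mathsf D}\mathbf L^\theta\langle Y_i^{i+r-1}\rangle(x,\mathsf D).
$$

Both terms are nonnegative, and they are integrable by (4) and (A1)(iii). Extend $Y_j^{k-1}$ on the right to $\lceil(k-j)/r\rceil$ full blocks of length $r$, which can only decrease the likelihood. Then keep only the hidden paths that are in $\mathsf D$ after each block. Every block starts in $\{j,\dots,k-1\}$, so $p_\chi^\theta(Y_j^{k-1})\ge\exp(-\sum_{i=j}^{k-1}W_i)$. By (10), any $c>\mathbb EW_0$ will do.

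For (ii), let $I_i$ indicate that the interval starting at $i$ is good. Then $\mathbb EI_0>0$ by (A1)(i). The window contains at least $\sum_{i=j}^{k-1}I_i-2r$ good intervals. Those whose starting points are congruent modulo $2r$ are disjoint, and some residue class contains a fraction at least $1/(2r)$ of them. By (10), any positive $\gamma<\mathbb EI_0/(2r)$ will do. ∎

**Proposition 5.** *Let $\chi,\chi'\in\mathcal M$. There is a constant $\kappa\in(0,1)$ such that, for long windows,*

$$
\sup_\theta\big|p_\chi^\theta(Y_k\mid Y_j^{k-1})-p_{\chi'}^\theta(Y_k\mid Y_{j-1}^{k-1})\big|\le\kappa^{k-j}.
$$

*Proof.* Take $c,\gamma$ from Lemma 4, valid for both $\chi$ and $\chi'$. Choose $\eta\in(0,1)$ with $\eta^\gamma e^{3c}<1$, and take $q$ from Lemma 3(ii). For a long window and any $\theta$, set $n=k-j$ and

$$
f=\mathbf L^\theta\langle Y_j^{k-1}\rangle g^\theta(\cdot,Y_k),\qquad
h=\mathbf L^\theta\langle Y_j^{k-1}\rangle\mathbf 1,\qquad
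\nu=\chi'\mathbf L^\theta\langle Y_{j-1}\rangle .
$$

Start from the admissible pair $(g^\theta(\cdot,Y_k),\mathbf 1)$. Apply Lemma 3(ii) on each of the disjoint good intervals and Lemma 3(i) at the remaining times. This gives $[f,h]\le\eta^{\gamma n}$.

The two predictive likelihoods in the statement are $\chi f/\chi h$ and $\nu f/\nu h$. Moreover, $\chi h\,\nu h\ge e^{-cn}e^{-c(n+1)}\ge e^{-3cn}$ by Lemma 4(i). Lemma 3(i) therefore yields

$$
\Big|\frac{\chi f}{\chi h}-\frac{\nu f}{\nu h}\Big|^q\le\frac{[f,h]}{\chi h\,\nu h}\le(\eta^\gamma e^{3c})^n .
$$

Take $\kappa=(\eta^\gamma e^{3c})^{1/q}$. ∎

### 4.3. Consistency of the MLE

Fix $\chi_0\in\mathcal M$ and define

$$
\pi_Y^\theta(y_{-\infty}^0)=\limsup_{m\to\infty}p_{\chi_0}^\theta(y_0\mid y_{-m}^{-1}),\qquad
\pi_k^\theta=\pi_Y^\theta(Y_{-\infty}^k)\in[0,1].
$$

Then $\ell(\theta)=\mathbb E\ln\pi_0^\theta$ is well defined in $[-\infty,0]$.

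Let $\chi\in\mathcal M$. By Proposition 5 with $\chi'=\chi$, almost surely, for every $k\ge0$, the sequence $p_\chi^\theta(Y_k\mid Y_j^{k-1})$ converges uniformly in $\theta$ as $j\to-\infty$. Taking $\chi'=\chi_0$ identifies the limit as $\pi_k^\theta$. Summing the bound for $\chi'=\chi$ over $j\le0$ gives, almost surely for all large $k$,

$$
\sup_\theta\big|p_\chi^\theta(Y_k\mid Y_0^{k-1})-\pi_k^\theta\big|\le\frac{\kappa^k}{1-\kappa}.\tag{11}
$$

Let $\delta>0$, and let $B\subset\Theta$ be a nonempty set for which $\sup_{\theta\in B}\pi_0^\theta$ is measurable up to a null set. By (11), for all large $k$, the $k$th summand in (1) is at most $\ln(\delta+\sup_{\theta\in B}\pi_k^\theta)$ throughout $B$. The earlier summands are nonpositive. Birkhoff's theorem, applied to a bounded function, gives

$$
\limsup_{n\to\infty}\ \sup_{\theta\in B}\ell_{\chi,n}(\theta)\le\mathbb E\ln\Big(\delta+\sup_{\theta\in B}\pi_0^\theta\Big)\quad\text{almost surely.}\tag{12}
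$$

*Proof of Proposition 1.* The convergence in (i) has just been shown. Lemma 4(i) and (12) with $B=\{\theta\}$ give $-c\le\mathbb E\ln(\delta+\pi_0^\theta)$ for every $\delta>0$. By monotone convergence, $\ell(\theta)\ge-c$. Since $\ln\pi_0^\theta\le0$, it is integrable, and (i) is proved.

Birkhoff's theorem now gives $n^{-1}\sum_{k=0}^{n-1}\ln\pi_k^\theta\to\ell(\theta)$ almost surely. In particular $k^{-1}\ln\pi_k^\theta\to0$, so that $\kappa^k/\pi_k^\theta\to0$. Dividing (11) by $\pi_k^\theta$, we obtain

$$
\ln p_\chi^\theta(Y_k\mid Y_0^{k-1})-\ln\pi_k^\theta\to0\quad\text{almost surely.}
$$

Averaging over $k$ proves (ii). ∎

*Proof of Theorem 2.* By Remark 2 and stationarity, $\theta\mapsto p_\chi^\theta(Y_0\mid Y_{-m}^{-1})$ is almost surely continuous for all $m>n_0$. So is its uniform limit $\theta\mapsto\pi_0^\theta$. The supremum of this limit over an open ball $B(\theta,\delta)$ can therefore be taken over a countable dense subset, and (12) applies to such balls. By continuity and monotone convergence,

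$$
U_\delta(\theta):=\mathbb E\ln\Big(\delta+\sup_{\theta'\in B(\theta,\delta)}\pi_0^{\theta'}\Big)\ \downarrow\ \ell(\theta)\qquad\text{as }\delta\downarrow0.\tag{13}
$$

Since $\ell\le U_\delta(\theta)$ on $B(\theta,\delta)$, the function $\ell$ is upper semicontinuous. It therefore attains its maximum at some $\theta^\star\in\Theta$.

Fix $a>0$, and consider the compact set $F=\{\theta:d(\theta,\Theta^\star)\ge a\}$. By (13), each $\theta\in F$ is the centre of a ball $B(\theta,\delta)$ with $U_\delta(\theta)<\ell(\theta^\star)$. Finitely many of these balls cover $F$. Applying (12) to each of them, and Proposition 1(ii) at $\theta^\star$, gives

$$
\limsup_{n\to\infty}\ \sup_{\theta\in F}\ell_{\chi,n}(\theta)<\ell(\theta^\star)=\lim_{n\to\infty}\ell_{\chi,n}(\theta^\star)\quad\text{almost surely.}
$$

Hence, almost surely, $\hat\theta_{\chi,n}\notin F$ for all large $n$. Taking $a=1,1/2,1/3,\dots$ completes the proof. ∎
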